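\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{The Critical Attack Radius for Dimension-Free Nonparametric Regression with Deep Compositional Models}
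\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deep neural networks estimate a composition of smooth low-dimensional functions at an $L^2$-rate whose exponent does not depend on the input dimension $d$. We determine how large an adversarial perturbation of the input this property survives. The loss is the adversarial norm, which averages the worst squared error within distance $h$ of a test point. For compositions of $\beta$-smooth functions, with any $\beta\ge1$ and any depth, the critical radius for accuracy $\varepsilon$ is $\varepsilon^{1/\beta^2}$. Precisely, let $h=\varepsilon^a$ with $a>0$. If $a>1/\beta^2$, an adversarially trained ReLU network needs only $O(\varepsilon^{-A})$ observations, where $A$ depends neither on $d$ nor on the size of the composition. If $a\le1/\beta^2$ and the composition may have more than $d$ components, the minimax sample size is $(h/\varepsilon^{1/\beta^2})^{d\max\{1,\beta/2\}}$, up to a factor $\varepsilon^{-O(\sqrt d)}$. Smoothness alone accounts only for the radius $\varepsilon^{1/\beta}$. The upper bounds follow from a new inequality that limits how much the disagreement set of two compositional functions can expand.
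\end{abstract}

\maketitle

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)\in[0,1]^d\times\R$ be independent observations from the regression model
\begin{equation}\label{model}
Y=f^*(X)+\xi .
\end{equation}
At test time, an adversary may move the input to any point of
$\Delta_h(x)=\{x'\in[0,1]^d:\|x'-x\|_\infty\le h\}$.
The error $F=\hat f-f^*$ of an estimator is then measured by the \emph{adversarial norm}
\begin{equation}\label{advnorm}
\|F\|_h^2=\Ep_X\Bigl[\,\sup_{x'\in\Delta_h(X)}F(x')^2\Bigr].
\end{equation}
It equals the $L^2$-norm at $h=0$ and the sup-norm at $h=1$. We locate the radius between these extremes at which deep compositional models lose their protection from the curse of dimensionality.

\subsection{Background and Question}

A central statistical argument for deep learning concerns compositions. If $f^*$ is built from $\beta$-smooth functions of $t$ variables, then deep networks attain the $L^2$-rate $n^{-\beta/(2\beta+t)}$ up to logarithms, whatever the value of $d$ \cite{BK,SH,KL}. An $L^2$-guarantee, however, allows large errors on a small set, and an adversary can steer inputs into that set.

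Imaizumi \cite{Im} used the norm \eqref{advnorm} to prove sup-norm convergence of adversarially trained networks. His bound contains the factor $h^{-d}$ and requires a preliminary estimator that already converges in the sup-norm. Ding, Li, Liu and Xue \cite{DLLX} obtain sup-norm rates for compositional models by using smooth activations and interpolation inequalities, whose exponents depend on $d$. Some such dependence cannot be avoided in the sup-norm. Juditsky, Lepski and Tsybakov \cite{JLT} studied one univariate function composed with one $d$-variate function. They found the minimax sup-norm rate when both have smoothness at most two, and they observed a polynomial gap between the $L^2$- and sup-norm rates for composite functions.

For intermediate radii, Peng \cite[Proposition 1]{Pe} recently determined the minimax rate in the norm \eqref{advnorm} over a H\"older ball. There the radius changes only a logarithmic factor, and the exponent depends on $d$ even at $h=0$. These results leave open the following questions.
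\begin{center}
\textit{Up to what radius can a deep composition be learned with a dimension-free exponent?}\\
\textit{How many observations are needed beyond that radius?}
\end{center}

\subsection{Adversarial Error and Expansion of Sets}

The norm \eqref{advnorm} compares the prediction at a perturbed point with the truth at the same point. In classification this is called the error-region or exact-in-the-ball risk \cite{DMM,GKKW}. It differs from the loss of Peng and Yang \cite{PY}, which compares $\hat f(x')$ with $f^*(x)$ and is positive even for $\hat f=f^*$.

The inputs that can be attacked form the $h$-neighborhood of the set on which the estimator errs. Isoperimetric inequalities bound the volume of this neighborhood from below, and they have been used to explain adversarial examples \cite{Gi,MDM}. A learning guarantee needs a bound from above. No such bound holds for general sets: a finite grid has volume zero, while its neighborhood can be the whole cube.

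\subsection{This Study}

We prove such an upper bound for the error sets of compositional functions. Put $\theta=\max\{1,\beta/2\}$. The results are as follows.
\begin{itemize}
\item[(i)] If $h$ is smaller than $\varepsilon^{1/\beta^2}$ by any fixed power of $\varepsilon$, adversarial training reaches accuracy $\varepsilon$ from polynomially many observations. The degree of the polynomial does not depend on the dimension, the depth, or the number of components.
\item[(ii)] Above this radius, every estimator needs $(ch/\varepsilon^{1/\beta^2})^{\theta d}$ observations. The estimator in (i) matches the leading term in $d$ of this exponent, for every polynomially small radius.
\item[(iii)] Below this radius, a polynomial $L^2$-rate of any estimator with values in the model implies a polynomial rate in the adversarial norm. The conversion between the exponents does not involve $d$.
\end{itemize}
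The square in $1/\beta^2$ has a simple source. An outer function can create an error $\varepsilon$ from a change $\varepsilon^{1/\beta}$ in its argument. An inner function needs a period of at least $(\varepsilon^{1/\beta})^{1/\beta}$ to oscillate by that amount. The main work is to show that neither further layers nor cancellation among many components can improve on this two-layer mechanism.

The proof draws on several earlier ideas. That composition creates local low-dimensional structure is due to \cite{JLT}, and our lower bound is a periodic version of the type of example used there. Sums of ridge functions are annihilated by products of directional derivatives \cite{DS}. We need an analogue for curved ridges, whose difference operators do not commute, and we obtain it by an induction in the style of the polynomial exhaustion technique of ergodic theory \cite{Be,Le}. Singular points of the ridges are handled by semialgebraic geometry \cite{PW,YC}. Our preprocessing is a minimum distance rule in the tradition of Yatracos \cite{Ya}.

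\subsection{Organization}

Section \ref{sec:setting} defines the model. Section \ref{sec:estimator} states the lower bound and constructs the estimator. Section \ref{sec:main} contains the main results, Section \ref{sec:app} two applications, and Section \ref{sec:conclusion} the remaining questions. The appendices contain the proofs.

\subsection{Notation}

We write $\vol$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $\pi_J$ for the projection onto the coordinates in a set $J$. The maximum and minimum are $\vee$ and $\wedge$. Unless stated otherwise, constants $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ may depend on the fixed parameters of the problem, including $d$ and the number $K$ of components. They never depend on $\varepsilon$, $h$, $n$, or the functions in the model. As in \cite{BK,SH,KL}, ``dimension-free'' refers to exponents.

\section{Problem Setting and Preliminaries}\label{sec:setting}

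\subsection{Observations and Compositional Model}

\begin{assumption}\label{as:data}
The law $P_X$ of $X$ has a density with values in $[p_{\min},p_{\max}]\subset(0,\infty)$ on $[0,1]^d$. The noise is independent of $X$ and satisfies $\Ep e^{u\xi}\le e^{\sigma^2u^2/2}$ for all $u\in\R$, where $\sigma>0$.
\end{assumption}

The norm $\|g\|_{C^\beta}$ is the sum of the sup-norms of the derivatives of $g$ of order at most $\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order.

\begin{definition}
Fix $K,t\in\mathbb N$ and $\beta,B\ge1$. The class $\mG=\mG(d,K,t,\beta,B)$ consists of the functions $f=z_K$ on $\R^d$ given by
\[
z_j(x)=g_j\bigl(A_j(x,z_1(x),\dots,z_{j-1}(x))\bigr),\qquad j=1,\dots,K,
\]
where $A_j\in[-B,B]^{t\times(d+j-1)}$ and $g_j:\R^t\to\R$ satisfies $\|g_j\|_{C^\beta}\le B$.
\end{definition}

For suitable $K,t,B$, this class contains the models of \cite{BK,SH,KL} whose components all have smoothness at least $\beta$. Its members are bounded by $B$ and uniformly Lipschitz. A member depends on at most $Kt$ linear forms in $x$, so a meaningful dimension-free exponent must be independent of $K$ as well as $d$.

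Discretizing the matrices and using the classical entropy bound for H\"older balls gives a sup-norm $\varepsilon$-net $\mN\subset\mG$ on $[0,1]^d$ with
\begin{equation}\label{entropy}
\log|\mN|\lesssim\varepsilon^{-t/\beta}.
\end{equation}
For $\xi\sim N(0,\sigma^2)$, define the \emph{minimax sample size}
\[
n^*(\varepsilon,h)=\min\Bigl\{n:\ \inf_{\bar f}\sup_{f^*\in\mG}\Ep\|\bar f-f^*\|_h^2\le\varepsilon^2\Bigr\},
\]
where the infimum is over all estimators based on $n$ observations.

\subsection{Deep Neural Network Model}

We use two properties of the network class.

\begin{assumption}\label{as:net}
The class $\mF$ consists of continuous functions on $[0,1]^d$ bounded by $B$. Every member of $\mG$ is within sup-distance $\varepsilon$ of $\mF$, and $\mF$ has a sup-norm $\varepsilon$-net of log-cardinality $O(\varepsilon^{-1-t/\beta})$.
\end{assumption}

Clipped ReLU networks with bounded weights, depth of order $\log(1/\varepsilon)$, and of order $\varepsilon^{-t/\beta}\log(1/\varepsilon)$ nonzero weights satisfy this assumption. Approximation follows by applying \cite[Theorem 5]{SH} to each $g_j$, since errors propagate linearly through Lipschitz maps. The entropy is $O(\varepsilon^{-t/\beta}\log^3(1/\varepsilon))$ by \cite[Lemma 5]{SH}.

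\section{Adversarial Training Estimator for Compositional Regression}\label{sec:estimator}

\subsection{An Obstruction for Every Estimator}

\begin{proposition}\label{prop:lower}
Suppose that Assumption \ref{as:data} holds and $K\ge d+1$. There is $c>0$, depending only on $\beta$, such that for all $\varepsilon\in(0,c]$ and $h\in(0,1]$,
\[
n^*(\varepsilon,h)\ \ge\ \frac{\sigma^2}{64\,p_{\max}\,\varepsilon^{2}}\left(\frac{c\,h}{\varepsilon^{1/\beta^2}}\right)^{\theta d}.
\]
\end{proposition}

The function responsible for this bound has a narrow peak at each point of a grid of mesh $h$. The observations rarely meet the peaks, while the adversary can always reach one.

\subsection{Preprocessing Design}

We first construct an estimator whose error exceeds $7\varepsilon$ only on a set of very small measure. For $f,g\in\mN$, let
\[
w_{f,g}=\operatorname{sgn}(f-g)\,\mathbf 1\{|f-g|>6\varepsilon\}.
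\]
Let $\hat Y$ minimize over $f\in\mN$ the criterion
\begin{equation}\label{pre}
D_n(f)=\max_{g\in\mN}\sum_{i=1}^n\Bigl\{w_{f,g}(X_i)\bigl(f(X_i)-Y_i\bigr)-3\varepsilon|w_{f,g}(X_i)|\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:pre}
Under Assumption \ref{as:data}, for $f^*\in\mG$ and $\varepsilon\in(0,1]$,
\[
\Ep\bigl[P_X(|\hat Y-f^*|>7\varepsilon)\bigr]\lesssim\varepsilon^{-2-t/\beta}/n .
\]
\end{lemma}

\subsection{Adversarial Training}

We use the preprocessed adversarial risk of \cite{Im},
\[
R_n(f)=\frac1n\sum_{i=1}^n\ \sup_{x'\in\Delta_h(X_i)}\bigl(\hat Y(x')-f(x')\bigr)^2 .
\]
The estimator is any measurable choice of $\hat f\in\mF$ with
\begin{equation}\label{fhat}
R_n(\hat f)\le\inf_{f\in\mF}R_n(f)+\varepsilon^2 .
\end{equation}
Unlike \cite{Im}, we do not require $\hat Y$ to be accurate in the sup-norm. By Proposition \ref{prop:lower} with $h=1$, that requirement would rule out a dimension-free exponent.

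\section{Main Result: The Critical Radius}\label{sec:main}

Fix a slack parameter $\eta\in(0,1]$ and put
\[
k=\Bigl\lceil\frac{2(2+\theta)}{\eta}\Bigr\rceil,\qquad A=k(2t+3),\qquad
\Lambda(\varepsilon,h)=1\vee\frac{h}{\varepsilon^{\eta+1/\beta^2}} .
\]
These quantities depend neither on $d$ nor on $K$.

\subsection{Expansion of Error Sets}

\begin{theorem}\label{thm:expansion}
There is a constant $C$ with the following property. Let $F=f-f'$ with $f,f'\in\mG$, let $\varepsilon\in(0,1]$, and let $0<h\le\varepsilon^{\eta/3}$. Put $S=\{x\in[0,1]^d:|F(x)|>\varepsilon\}$. Then
\[
\vol\Bigl\{x\in[0,1]^d:\sup_{\Delta_h(x)}|F|>C\varepsilon\Bigr\}
\le C\varepsilon^2+C\varepsilon^{-A}\,\Lambda(\varepsilon,h)^{\theta d}\,\vol(S).
\]
\end{theorem}

There is no identifiability or nondegeneracy condition. The two compositions may have unrelated structures, and their inner maps may have critical points.

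\subsection{Non-Asymptotic Bound and Sample Size}

\begin{theorem}\label{thm:risk}
Suppose that Assumptions \ref{as:data} and \ref{as:net} hold, $\varepsilon\in(0,1/7]$, and $0<h\le\varepsilon^{\eta/3}$. For every $n$, the estimator \eqref{fhat} satisfies
\[
\sup_{f^*\in\mG}\Ep\|\hat f-f^*\|_h^2\ \lesssim\ \varepsilon^2+\frac{\varepsilon^{-A-2-t/\beta}\,\Lambda(\varepsilon,h)^{\theta d}}{n}.
\]
\end{theorem}

Together with Proposition \ref{prop:lower}, this answers both questions of the introduction.

\begin{corollary}\label{cor:main}
Suppose that Assumption \ref{as:data} holds. Fix $a>0$ and let $h=\varepsilon^a$. There is a number $A_*$, depending only on $a,\beta,t$, such that the following hold for all sufficiently small $\varepsilon$.
\begin{itemize}
\item[(i)] If $a>1/\beta^2$, then $n^*(\varepsilon,h)\le\varepsilon^{-A_*}$, whatever $d$ and $K$ are.
\item[(ii)] If $a\le1/\beta^2$ and $K\ge d+1$, then
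\[
\theta d\Bigl(\frac1{\beta^2}-a\Bigr)\ \le\ \frac{\log n^*(\varepsilon,h)}{\log(1/\varepsilon)}\ \le\ \theta d\Bigl(\frac1{\beta^2}-a\Bigr)+A_*\sqrt d .
\]
\end{itemize}
Both upper bounds are attained by an estimator of the form \eqref{fhat}.
\end{corollary}

\begin{remark}
Local polynomial approximation gives $\|F\|_h\lesssim\|F\|_{L^2}+h^\beta$ whenever $\|F\|_{C^\beta}\lesssim1$. This covers radii up to $\varepsilon^{1/\beta}$. Smoothness and small entropy cannot give more. Indeed, consider the class with two elements: zero, and an $h$-periodic array of smooth peaks of height $4\varepsilon$ and width of order $\varepsilon^{1/\beta}$. Distinguishing them requires of order $\varepsilon^{-2}(h/\varepsilon^{1/\beta})^d$ observations. The larger radius in Corollary \ref{cor:main} is therefore a property of composition. For $\beta=2$, it is $\varepsilon^{1/4}$ instead of $\varepsilon^{1/2}$.
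\end{remark}

\subsection{Proof Overview}

Theorem \ref{thm:expansion} is proved in three steps.

First, we split each component into a part that is smooth at a scale slightly below $\varepsilon^{1/\beta^2}$ and a small rough part. A Taylor expansion shows that only products of fewer than $k$ rough parts matter. Up to an error $O(\varepsilon)$, the function $F$ is thus a sum of curved ridge functions, each rough in at most $kt$ directions (Lemma \ref{lem:decomp}). The number of terms depends on $K$, but the number of directions per term does not.

Second, outside a set of codimension $k$, every point lies on a large patch on which each ridge can be straightened by its own change of coordinates (Lemmas \ref{lem:regular} and \ref{lem:diff}).

Third, suppose that $F$ is large at such a point and that $S$ is very small nearby. Subtracting a suitably displaced copy of $F$ hardly changes the value at the point. A displacement along one ridge helps to cancel that term, but it duplicates all the others. We show that the cancellation nevertheless terminates, because the copies differ by commutators of increasing order (Lemma \ref{lem:local}). The result is a function that is both small everywhere nearby and large at the point, a contradiction.

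\section{Applications}\label{sec:app}

\subsection{From $L^2$-Accuracy to Robustness}

\begin{proposition}\label{prop:interp}
For all $f,f'\in\mG$ and $h\in(0,1]$, under Assumption \ref{as:data},
\[
\|f-f'\|_h\ \lesssim\ h^{\beta^2/(1+\eta\beta^2)}+\|f-f'\|_{L^2(P_X)}^{2/(A+4)}.
\]
\end{proposition}

The corresponding interpolation inequality for the sup-norm has exponent $2\beta/(2\beta+d)$, which tends to zero with $d$. Proposition \ref{prop:interp} applies to every estimator with values in $\mG$, including least squares over $\mG$ or over a net of it. It does not apply to arbitrary ReLU networks, which can contain arbitrarily narrow periodic peaks. For those networks, the training step \eqref{fhat} controls the adversarial error.

\subsection{Covariate Shift}

Let $P'$ be the law of any $X'\in[0,1]^d$ with $\|X'-X\|_\infty\le h$ almost surely. Then $\|F\|_{L^2(P')}\le\|F\|_h$. Hence Theorem \ref{thm:risk} bounds the prediction error under all such test distributions simultaneously.

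Conversely, let $P'$ be the law of $X$ rounded down to the grid $h\mathbb Z^d$. Appendix \ref{app:lower} proves Proposition \ref{prop:lower} for the smaller loss $\|\cdot\|_{L^2(P')}$. Corollary \ref{cor:main} therefore also holds for this single, known shift.

\section{Conclusion and Discussion}\label{sec:conclusion}

Deep compositional models keep a dimension-free exponent under attacks up to the radius $\varepsilon^{1/\beta^2}$. Beyond it, each input coordinate multiplies the sample size by $(h/\varepsilon^{1/\beta^2})^{\theta}$, to leading order in the exponent.

We have not determined the lower-order part of the exponent. The number $A$ is probably far from optimal, and the case $a=1/\beta^2$ is resolved only up to $O(\sqrt d)$. The constants in the upper bounds depend on $d$ and $K$, and we have not made them explicit. Finally, the results concern statistical cost only: we give no efficient algorithm for \eqref{pre} or \eqref{fhat}.

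\appendix

\section{Proof for Main Result in Section \ref{sec:main}}

\subsection{Scales}

Put $T=kt$ and $p=d-k$. Suppose first that $d\le k+2T$. Since $F$ is Lipschitz, each point of the cube with $|F|>2\varepsilon$ has volume $\gtrsim\varepsilon^d$ of $S$ within distance $\varepsilon/3$. A maximal $(h\vee\varepsilon)$-separated set of such points therefore has $O(\varepsilon^{-d}\vol(S))$ elements. Since $d\le A$, Theorem \ref{thm:expansion} follows. From now on we assume $p>2T$.

Define
\begin{gather*}
\kappa=\varepsilon^{\eta/(2+\theta)},\qquad \delta=\varepsilon^{1/\beta},\qquad r=\kappa\varepsilon^{1/\beta^2},\\
R=\lfloor\kappa/(h\vee r)\rfloor^{-1},\qquad \ell=\kappa(r/R)^\theta,\qquad s=\kappa R\ell .
\end{gather*}
We have $h\vee r\le\kappa$, so $R$ is well defined and $h\vee r\le\kappa R\le2(h\vee r)$. Moreover,
\begin{equation}\label{scales}
\kappa^k\le\varepsilon^2,\qquad r^\beta\le\kappa\delta,\qquad \varepsilon^2\le r\le R\le1,\qquad \ell\le\kappa,\qquad R\ell\le\kappa r .
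\end{equation}
If $h\le r$, then $s\asymp r\kappa^{1+\theta}=\varepsilon^{\eta+1/\beta^2}$. If $h>r$, then
$h/s\asymp\kappa^{-1}(h/(\kappa r))^\theta\le(h/(r\kappa^{1+\theta}))^\theta$. In both cases,
\begin{equation}\label{ratio}
(h\vee s)/s\lesssim\Lambda(\varepsilon,h)^\theta,\qquad h\vee s\gtrsim\varepsilon^2 .
\end{equation}
Below, a constant in a bound for a derivative may also depend on the order of that derivative.

\subsection{Decomposition into Curved Ridge Functions}

\begin{lemma}\label{lem:decomp}
There are constants $N$ and $b$ such that, uniformly on $\R^d$,
\[
F(x)=\sum_{\iota=1}^{N}a_\iota(x)\,\varphi_\iota(Q_\iota(x))+O(\varepsilon).
\]
Here $a_\iota:\R^d\to\R$, $\varphi_\iota:\R^T\to\R$ and $Q_\iota:\R^d\to\R^T$ are smooth, and for all $i\ge0$,
\[
|\nabla^ia_\iota|\lesssim\varepsilon^{-b}r^{-i},\qquad|\nabla^i\varphi_\iota|\lesssim\varepsilon^{-b}\delta^{-i}.
\]
The maps $Q_\iota$ have $C^\beta$-norm $O(1)$ on bounded sets, and $|\nabla^iQ_\iota|\lesssim r^{\beta-i}$ for integers $i\ge\beta$.
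\end{lemma}

\begin{proof}
It suffices to treat one $f\in\mG$. Let $g^\lambda$ be the convolution of $g$, at scale $\lambda\le1$, with a fixed smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. For $\|g\|_{C^\beta}\le B$, the usual kernel estimates give $\|g^\lambda\|_{C^\beta}\lesssim1$ and
\[
|\nabla^i(g-g^\lambda)|\lesssim\lambda^{\beta-i}\quad(i<\beta),\qquad|\nabla^ig^\lambda|\lesssim\lambda^{\beta-i}\quad(i\ge\beta).
\]
Put $e_j=g_j^{\delta\wedge r}-g_j^r$. For $\tau\in[0,1]$, replace each $g_j$ in the composition by $g_j^r+\tau e_j$. Let $q_j(x,\tau)$ and $Z_j(x,\tau)$ be the input and output of the $j$-th component. The Lipschitz property gives $|f-Z_K(\cdot,1)|\lesssim\delta^\beta=\varepsilon$.

We claim that
\begin{equation}\label{tau}
|\partial_\tau^iZ_j|\lesssim\delta\kappa^i\qquad(i\ge1).
\end{equation}
If $r\le\delta$, all $e_j$ vanish and the claim is trivial. Otherwise,
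\[
|\nabla^le_j|\lesssim r^\beta\delta^{-l}\le\kappa\delta^{1-l}\quad(l\ge0),\qquad
|\nabla^l(g_j^r+\tau e_j)|\lesssim\delta^{1-l}\quad(l\ge1).
\]
By induction on $j$, the input $q_j$ satisfies \eqref{tau}. The chain rule writes $\partial_\tau^iZ_j$ as a bounded linear combination of terms of two kinds:
\begin{align*}
&\nabla^l(g_j^r+\tau e_j)(q_j)[\partial_\tau^{i_1}q_j,\dots,\partial_\tau^{i_l}q_j],&& l\ge1,\quad i_1+\dots+i_l=i,\\
&\nabla^le_j(q_j)[\partial_\tau^{i_1}q_j,\dots,\partial_\tau^{i_l}q_j],&& l\ge0,\quad i_1+\dots+i_l=i-1.
\end{align*}
Both are $O(\delta\kappa^i)$, which proves \eqref{tau}. By Taylor's formula and \eqref{scales},
\[
f(x)=\sum_{i<k}\frac{\partial_\tau^iZ_K(x,0)}{i!}+O(\varepsilon).
\]

The same chain rule shows, by induction, that $\partial_\tau^iZ_j(x,0)$ is a bounded linear combination of boundedly many products. Each product has exactly $i$ factors of the form $(\partial^\nu e_m)(q_m(x,0))$ and boundedly many of the form $(\partial^\nu g_m^r)(q_m(x,0))$, with $|\nu|\le i$. Collect the latter factors and the coefficient in $a_\iota$. Write the product of the former as $\varphi_\iota\circ Q_\iota$, where $Q_\iota$ lists their arguments, padded with zeros. There are fewer than $k$ arguments, each in $\R^t$.

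Composition preserves $C^\beta$-bounds because $\beta\ge1$. The bound $|\nabla^iq_m(\cdot,0)|\lesssim r^{-(i-\beta)_+}$ for $i\ge1$ follows by induction from the chain rule and the inequality
\[
(l-\beta)_++\sum_{v=1}^l(i_v-\beta)_+\le(i-\beta)_+\qquad(i_v\ge1,\ \ i_1+\dots+i_l=i).
\]
This inequality is the superadditivity of $u\mapsto(u-(\beta-1))_+$ applied to $l-1,i_1-1,\dots,i_l-1$. The bounds for $a_\iota$ and $\varphi_\iota$ now follow from the product and chain rules, since $r,\delta\ge\varepsilon^2$.
\end{proof}

Fix an integer constant $M\ge2$ with $\kappa^M\le\varepsilon^{2b+5}$. The numbers $N,b,M$ may depend on $d$ and $K$. They will affect only multiplicative constants.

\subsection{Regular Points}

Partition $[0,1]^d$ into cells of side $R$, and fix a closed cell $x_0+R[0,1]^d$. Let $P_\iota$ be the Taylor polynomial of $Q_\iota$ of degree $\lceil\beta\rceil-1$ at $x_0$. Put $\tilde P_\iota(x)=P_\iota(x_0+Rx)$.

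\begin{definition}
Given $C_0$, a point $x\in[0,1]^d$ is \emph{regular} if there are a set $J$ of $p$ coordinates and polynomial maps $\gamma:\R^p\to\R^d$ and $\Xi_1,\dots,\Xi_N:\R^p\to\R^p$, of degree at most $M$ and with coefficients bounded by $C_0$, such that:
\begin{itemize}
\item[(R1)] $\gamma(0)=x$, $\pi_J\gamma(y)=\pi_Jx+\kappa y$, and $\dist(\gamma(y),[0,1]^d)\le C_0|y|^{M+1}$ for $|y|\le1$;
\item[(R2)] $\Xi_\iota(0)=0$ and $D\Xi_\iota(0)$ is orthogonal;
\item[(R3)] the Taylor polynomial of degree $M$ at $0$ of $\tilde P_\iota\circ\gamma\circ\Xi_\iota$ involves only the first $T$ variables.
\end{itemize}
In this case we also call $x_0+Rx$ a regular point of the cell.
\end{definition}

\begin{lemma}\label{lem:regular}
For a sufficiently large constant $C_0$, the set $\mB\subset[0,1]^d$ of points that are not regular can be covered by $O(\kappa^{-p})$ balls of radius $\kappa$.
\end{lemma}

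\begin{proof}
We use the facts collected in Appendix \ref{app:support}. Regularity is expressed by a fixed first-order formula over the reals, in which $C_0$, $\kappa$ and the coefficients of the $\tilde P_\iota$ are parameters. Hence $\mB$ is semialgebraic, with a complexity bound that does not depend on these parameters. In particular, this bound does not depend on $C_0$.

Suppose that $\pi_J\mB$ contains a cube $y_*+L\kappa[0,1]^p$, where $|J|=p$ and $L\ge1$. Choose a semialgebraic map $\zeta:[0,1]^p\to\mB$ with $\pi_J\zeta(y)=y_*+L\kappa y$. Let $\Pi_\iota(y)$ be the orthogonal projection onto $\ker D(\tilde P_\iota\circ\zeta)(y)$, and set it to zero where $\zeta$ is not differentiable. The map $(\zeta,\Pi_1,\dots,\Pi_N)$ has entries in $[-1,1]$ and bounded complexity. By Lemma \ref{lem:smoothball}, it has $C^{M+1}$-norm at most $C'$ on a closed ball of radius $c'\le1$ about some point $y_0$. The constants $c',C'$ depend on neither $L$ nor $C_0$. We take $L=1/c'$.

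For $|y|\le1$, put $\bar\gamma(y)=\zeta(y_0+y/L)$ and $\bar\Pi_\iota(y)=\Pi_\iota(y_0+y/L)$. The range of $\bar\Pi_\iota(0)$ has dimension at least $p-T$. Choose an orthonormal basis $v_1,\dots,v_p$ whose last $p-T$ vectors lie in this range. For $z$ near zero, let $\bar\Xi_\iota(z)$ be the value at time one of the solution of
\[
\dot y=\bar\Pi_\iota(y)\sum_{i>T}z_iv_i,\qquad y(0)=\sum_{i\le T}z_iv_i .
\]
The map $\tilde P_\iota\circ\bar\gamma$ is constant along these solutions. Therefore $\tilde P_\iota\circ\bar\gamma\circ\bar\Xi_\iota$ depends only on $z_1,\dots,z_T$. The matrix $D\bar\Xi_\iota(0)$ has columns $v_1,\dots,v_p$, and the derivatives of $\bar\Xi_\iota$ at $0$ up to order $M$ are bounded in terms of $C'$.

The Taylor polynomials of degree $M$ of $\bar\gamma$ and $\bar\Xi_\iota$ thus satisfy (R1)--(R3), once $C_0$ is large in terms of $C'$. So $\zeta(y_0)$ is regular, although it belongs to $\mB$. It follows that no projection of $\mB$ onto $p$ coordinates contains a cube of side $L\kappa$. Lemma \ref{lem:count} completes the proof.
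\end{proof}

Fix this $C_0$. For a regular point, define
\[
\chi(y)=x_0+R\gamma(y),\qquad f_\iota=\bigl(a_\iota\cdot(\varphi_\iota\circ Q_\iota)\bigr)\circ\chi .
\]
Write $\mathsf d_ug(z)=g(z)-g(z+u)$.

\begin{lemma}\label{lem:diff}
There are subspaces $U_\iota\subset\R^p$ of dimension $p-2T$ such that the following hold for every fixed $D\ge1$, with constants depending on $D$.
\begin{itemize}
\item[(a)] If $|z|\le D\ell$ and $u_1,\dots,u_M\in U_\iota$ have length at most $\ell$, then $|\mathsf d_{u_1}\cdots\mathsf d_{u_M}(f_\iota\circ\Xi_\iota)(z)|\lesssim\varepsilon$.
\item[(b)] If $|y|,|y'|\le D\ell$ and $|y-y'|\le D\ell^M$, then $|f_\iota(y)-f_\iota(y')|\lesssim\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) holds because $f_\iota$ has Lipschitz constant $O(\varepsilon^{-2b-2})$ on bounded sets and $\ell^M\le\varepsilon^{2b+5}$.

For (a), omit the index $\iota$. Put $\omega=\chi\circ\Xi$ and $V=(Q-P)\circ\omega$. On bounded sets, all derivatives of $\omega$ of positive order are $O(R)$. Let $\alpha=\beta/\theta=\beta\wedge2$. Within distance $O(R)$ of the cell, $|\nabla^l(Q-P)|$ is $O(R^{\beta-l})$ for $l<\beta$ and $O(r^{\beta-l})$ for $l\ge\beta$. Since $r\le R$, this gives
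\[
|\nabla(Q-P)|\lesssim R^{\beta-1},\qquad|\nabla^l(Q-P)|\lesssim R^{\beta-\alpha}r^{\alpha-l}\quad(l\ge2).
\]
By the chain rule, $|\nabla^iV|\lesssim r^\beta(R/r)^{\beta-\alpha+i}$ for $i\ge2$. Using $\beta-\alpha=\alpha(\theta-1)$ and the definition of $\ell$, we obtain
\begin{equation}\label{Vbound}
\ell^i|\nabla^iV|\lesssim r^\beta\kappa^i(R/r)^{(\alpha-i)(\theta-1)}\le\delta\kappa^i\qquad(i\ge2).
\end{equation}

Choose $U$ inside the space of vectors $u$ whose first $T$ coordinates vanish and which satisfy $DV(0)u=0$. For $u\in U$ with $|u|\le\ell$ and $|z|\lesssim\ell$, the case $i=2$ of \eqref{Vbound} gives $|\partial_uV(z)|\lesssim\delta\kappa$. Thus every $i$-fold derivative of $V$ along such vectors is $O(\delta\kappa^i)$, for all $i\ge1$.

By (R3), $P(\omega(z))=W(z_1,\dots,z_T)+O(\ell^{M+1})$ for a polynomial $W$. Consequently,
\[
f(\Xi(z))=a(\omega(z))\,\varphi\bigl(W(z_1,\dots,z_T)+V(z)\bigr)+O(\varepsilon).
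\]
The polynomial $W$ is constant along $U$, so an $i$-fold derivative of the second factor along our vectors is $O(\varepsilon^{-b}\kappa^i)$. The same holds for the first factor, because $R\ell/r\le\kappa$. An $M$-fold difference of the product is an average of $M$-fold derivatives. It is therefore $O(\varepsilon^{-2b}\kappa^M)=O(\varepsilon)$.
\end{proof}

\subsection{Cancellation of Curved Ridge Functions}

\begin{lemma}\label{lem:local}
There is a constant $C_1$ with the following property. If $x$ is a regular point of a cell, with coordinate set $J$, and $|F(x)|>C_1\varepsilon$, then
\[
\vol\bigl\{x'\in S:|\pi_J(x'-x)|\le C_1s\bigr\}\ \ge\ C_1^{-1}\varepsilon^{k+2T}s^d .
\]
\end{lemma}

\begin{proof}
Suppose not. For each $j\in\mathbb N$, choose $\varepsilon$, $h$, $F$, a cell and a regular point that violate the claim with $C_1=j$. All objects below are sequences indexed by $j$, and $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$. We suppress the index. Since $F$ is bounded, $\varepsilon\to0$ and $\ell\to0$.

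Call a function on $\R^p$ \emph{negligible} if it is $O(\varepsilon)$ on $\{|y|\le D\ell\}$ for every fixed $D$. Put $H=F\circ\chi$. Then $H-\sum_\iota f_\iota$ is negligible, while $|H(0)|/\varepsilon\to\infty$. We will prove that $H(0)=O(\varepsilon)$.

\smallskip
\textit{Step 1: $H$ is large only on a small set.}
Fix $D$ and let $E_D=\{y:|y|\le D\ell,\ |H(y)|>2\varepsilon\}$. For $y\in E_D$, we have $|F|>\varepsilon$ on the ball of radius $c\varepsilon s$ about $\chi(y)$, where $c<1/2$ is a small constant. By (R1), the distance from $\chi(y)$ to $[0,1]^d$ is $O(R\ell^{M+1})=o(\varepsilon s)$. So this ball contains volume $\gtrsim(\varepsilon s)^d$ of $S$.

Also, $\pi_J\chi(y)=\pi_Jx+(s/\ell)y$. Points of $E_D$ that are $\varepsilon\ell$-separated therefore give disjoint balls, all contained in $\{|\pi_J(x'-x)|\le(D+1)s\}$. By our supposition, this cylinder contains volume $o(\varepsilon^{k+2T}s^d)$ of $S$. Hence
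\begin{equation}\label{small}
E_D\text{ can be covered by }o(\varepsilon^{-(p-2T)})\text{ balls of radius }\varepsilon\ell .
\end{equation}

\smallskip
\textit{Step 2: Small diffeomorphisms.}
Multiply the nonlinear part of $\Xi_\iota$ by a smooth cutoff that equals one near zero and is supported in a sufficiently small fixed ball. By (R2), this makes $\Xi_\iota$ a diffeomorphism of $\R^p$. It and its inverse have bounded derivatives of every positive order. Nothing changes within distance $O(\ell)$ of zero.

For $m\ge1$, let $\Gamma_m$ be the group, under composition, of sequences of diffeomorphisms $\Theta$ of $\R^p$ for which $\Theta-\id$ and each of its derivatives are uniformly $O(\ell^m)$. If $\Theta=\id+\phi\in\Gamma_1$ and $\Theta'=\id+\psi\in\Gamma_m$, then
\[
\Theta\Theta'-\Theta'\Theta=(\phi\circ\Theta'-\phi)-(\psi\circ\Theta-\psi).
\]
The right side and its derivatives are $O(\ell^{m+1})$. Thus
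\begin{equation}\label{comm}
[\Gamma_1,\Gamma_m]\subset\Gamma_{m+1}.
\end{equation}
For $u\in U_\iota$ with $u=O(\ell)$, define
\[
\Phi_{\iota,u}(y)=\Xi_\iota\bigl(\Xi_\iota^{-1}(y)+u\bigr).
\]
These maps belong to $\Gamma_1$ and satisfy $\Phi_{\iota,u}\Phi_{\iota,u'}=\Phi_{\iota,u+u'}$.

A \emph{move} is made as follows. We choose $\iota$ and $\Theta\in\Gamma_1$. An opponent then chooses $u\in U_\iota$ with $|u|\le\ell$. The current function $G$ is replaced by
\[
G-G\circ\Psi_u,\qquad\Psi_u=\Theta^{-1}\Phi_{\iota,u}\Theta .
\]
A move is a linear operation, and it preserves negligibility.

\smallskip
\textit{Step 3: The opponent can preserve the value at zero.}
Start from $H$. After finitely many moves, the current function is a finite sum $\sum_i\pm H\circ\Theta_i$ with $\Theta_i\in\Gamma_1$. The next move changes its value at zero by $\sum_i\mp H(\Theta_i\Psi_u(0))$. All these arguments lie in a ball $\{|y|\le D\ell\}$ with $D$ fixed.

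Each map $u\mapsto\Theta_i\Psi_u(0)$ is bi-Lipschitz with bounded constants. By \eqref{small}, the set of $u\in U_\iota$ that it sends into $E_D$ has $(p-2T)$-dimensional volume $o(\ell^{p-2T})$. For large $j$, the opponent can therefore choose $u$ so that no argument lies in $E_D$. The value at zero then changes by $O(\varepsilon)$.

\smallskip
\textit{Step 4: We can force a negligible function.}
Say that a function \emph{can be erased} if we can make it negligible in finitely many moves, whatever the opponent does.

Let $\mA_\iota$ be the linear span of the functions $f_\iota\circ\Phi_{\iota,u}$ with $u\in U_\iota$ and $u=O(\ell)$. Here and below, coefficients do not depend on $j$. For $\Theta\in\Gamma_1$, put
\[
\mV(\iota,\Theta,m)=\operatorname{span}\{g\circ\Theta':g\in\mA_\iota,\ \Theta'\in\Gamma_m\Theta\}.
\]
A move has \emph{type} $(\iota,\Theta,m)$ if we choose the index $\iota$ and an element of the coset $\Gamma_m\Theta$. We first show:
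\begin{equation}\label{invariance}
\text{for }\Theta_1\in\Gamma_m\Theta,\text{ moves of type }(\iota,\Theta,m)\text{ preserve }\mV(\iota,\Theta_1,m+1).
\end{equation}
Indeed, let the move use $\Psi=\Theta'^{-1}\Phi\Theta'$, where $\Theta'\in\Gamma_m\Theta$ and $\Phi=\Phi_{\iota,u}$. Take $g\in\mA_\iota$ and $\Theta_2\in\Gamma_{m+1}\Theta_1$. Then $\Omega=\Theta_2\Theta'^{-1}$ belongs to $\Gamma_m$, and
\[
g\circ\Theta_2\circ\Psi=(g\circ\Phi)\circ(\Phi^{-1}\Omega\Phi\Omega^{-1})\circ\Theta_2 .
\]
We have $g\circ\Phi\in\mA_\iota$, and the middle factor belongs to $\Gamma_{m+1}$ by \eqref{comm}. This proves \eqref{invariance}.

We now prove, by downward induction on $m=M,\dots,1$, that every element of $\mV(\iota,\Theta,m)$ can be erased by moves of type $(\iota,\Theta,m)$.

For $m=M$, Lemma \ref{lem:diff}(b) shows that the element differs by a negligible function from a single $g\circ\Theta$ with $g\in\mA_\iota$. A move with the choice $(\iota,\Theta)$ turns this into $(g-g\circ\Phi_{\iota,u})\circ\Theta$. After $M$ such moves, the result is negligible by Lemma \ref{lem:diff}(a).

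For $m<M$, write the element as a finite sum $\sum_ig_i\circ\Theta_i$ with $\Theta_i\in\Gamma_m\Theta$. Follow each summand separately through the moves. By \eqref{invariance}, the $i$-th summand remains in $\mV(\iota,\Theta_i,m+1)$ under all moves of type $(\iota,\Theta,m)$. We erase the summands one after another. The induction hypothesis erases the current $i$-th summand by moves of type $(\iota,\Theta_i,m+1)$, and these moves also have type $(\iota,\Theta,m)$. Summands already erased remain negligible. This completes the induction.

Finally, $f_\iota\in\mV(\iota,\id,1)$, and this space is preserved by moves of every type. We can thus erase $f_1,\dots,f_N$ in turn, and so we can erase $H$. Against the opponent of Step 3, the final function is negligible and has value $H(0)+O(\varepsilon)$ at zero. Hence $H(0)=O(\varepsilon)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
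We bound the volume of the $h$-neighborhood of $\{|F|>C_1\varepsilon\}\cap[0,1]^d$.

By Lemma \ref{lem:regular} and $h\le\kappa R$, the points of one cell that are not regular have an $h$-neighborhood of volume $O(\kappa^{-p}(\kappa R)^d)$. Summing over the $R^{-d}$ cells gives $O(\kappa^k)=O(\varepsilon^2)$.

Put $\bar h=h\vee s$. Among the regular points with $|F|>C_1\varepsilon$, take a maximal $\bar h$-separated set, of cardinality $m$. Lemma \ref{lem:local} assigns to each selected point a cylinder containing volume $\gtrsim\varepsilon^{k+2T}s^d$ of $S$. A given point of the cube belongs to $O(\bar h^{-k})$ of these cylinders. Indeed, there are boundedly many choices of $J$, and each fixes $p=d-k$ coordinates of the selected point up to $O(\bar h)$. Hence
\[
m\,\varepsilon^{k+2T}s^d\lesssim\bar h^{-k}\vol(S).
\]
The $h$-neighborhood of all regular points with $|F|>C_1\varepsilon$ has volume $O(m\bar h^d)$. By \eqref{ratio}, this is
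$O(\varepsilon^{-3k-2T}\Lambda(\varepsilon,h)^{\theta d}\vol(S))$. Since $3k+2T=A$, the theorem follows.
\end{proof}

\subsection{Statistical Bounds}

For a fixed function $\phi$ with values in $[0,1]$, we have $\Ep e^{-\phi(X)}\le e^{-\Ep\phi(X)/2}$. By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{tail}
n\,\Ep\phi(X)\le2\sum_{i=1}^n\phi(X_i)+2u .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pre}]
Put $n_{f,g}=\sum_i|w_{f,g}(X_i)|$. Conditionally on the inputs, the exponential Markov inequality with parameter $2\varepsilon/\sigma^2$ gives
\[
\sum_iw_{f,g}(X_i)\xi_i\le\varepsilon n_{f,g}+\frac{\sigma^2u}{2\varepsilon}
\]
with probability at least $1-e^{-u}$. With probability at least $1-2|\mN|^2e^{-u}$, this bound and \eqref{tail} with $\phi=|w_{f,g}|$ hold for all ordered pairs. Since $w_{g,f}=-w_{f,g}$, the noise sums are then bounded in absolute value.

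Choose $f_0\in\mN$ within sup-distance $\varepsilon$ of $f^*$. Each summand in \eqref{pre} for $f=f_0$ is at most $-2\varepsilon|w_{f_0,g}(X_i)|-w_{f_0,g}(X_i)\xi_i$. So $D_n(f_0)\le\sigma^2u/(2\varepsilon)$. For $f=\hat Y$ and $g=f_0$, each summand is at least $2\varepsilon|w_{\hat Y,f_0}(X_i)|-w_{\hat Y,f_0}(X_i)\xi_i$. So
\[
D_n(\hat Y)\ge\varepsilon n_{\hat Y,f_0}-\frac{\sigma^2u}{2\varepsilon}.
\]
Minimality gives $n_{\hat Y,f_0}\le\sigma^2u/\varepsilon^2$. Therefore
\[
P_X(|\hat Y-f^*|>7\varepsilon)\le P_X(|\hat Y-f_0|>6\varepsilon)\le\frac{2u(1+\sigma^2/\varepsilon^2)}{n}.
\]
Integrating the tail bound and using \eqref{entropy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Apply Theorem \ref{thm:expansion} to $\hat Y-f^*$ at level $7\varepsilon$. Since this function is bounded by $2B$, Assumption \ref{as:data} gives
\[
\|\hat Y-f^*\|_h^2\lesssim\varepsilon^2+\varepsilon^{-A}\Lambda(\varepsilon,h)^{\theta d}\,P_X(|\hat Y-f^*|>7\varepsilon).
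\]
By Lemma \ref{lem:pre}, its expectation satisfies the claimed bound.

It remains to control $\hat f-\hat Y$. Since $\hat Y\in\mG$, Assumption \ref{as:net} and \eqref{fhat} give $R_n(\hat f)\le2\varepsilon^2$. Apply \eqref{tail} to
\[
\phi(x)=(2B)^{-2}\sup_{\Delta_h(x)}(f-g)^2,
\]
simultaneously for all $g\in\mN$ and all $f$ in an $\varepsilon$-net of $\mF$ whose elements are bounded by $B$. The adversarial norm and its empirical version both change by at most $\varepsilon$ under a sup-norm perturbation of size $\varepsilon$. A union bound and integration therefore give
\[
\Ep\|\hat f-\hat Y\|_h^2\lesssim\varepsilon^2+\varepsilon^{-1-t/\beta}/n .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $\eta\le a\wedge1$. Apply Theorem \ref{thm:risk} with a sufficiently small constant multiple of $\varepsilon$ in place of $\varepsilon$. Its condition on $h$ holds when $\varepsilon$ is small. We obtain
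\[
n^*(\varepsilon,\varepsilon^a)\lesssim\varepsilon^{-A-4-t/\beta-\theta d(\eta+1/\beta^2-a)_+}.
\]
For (i), take $\eta=(a-1/\beta^2)\wedge1$. For (ii), take $\eta=a\wedge d^{-1/2}$. Then $A+\theta d\eta$ is at most $\sqrt d$ times a constant depending only on $a,\beta,t$. Increasing $A_*$ by one absorbs the multiplicative constant for small $\varepsilon$. The lower bound in (ii) follows from Proposition \ref{prop:lower}, whose factor $\varepsilon^{-2}$ absorbs the constants there.
\end{proof}

\section{Proof for Applications}

\begin{proof}[Proof of Proposition \ref{prop:interp}]
Let $F=f-f'$ and
\[
\varepsilon=h^{\beta^2/(1+\eta\beta^2)}\vee\|F\|_{L^2(P_X)}^{2/(A+4)}.
\]
If $\varepsilon>1$, use $\|F\|_h\le2B$. Otherwise, $h\le\varepsilon^{\eta+1/\beta^2}$, so Theorem \ref{thm:expansion} applies with $\Lambda(\varepsilon,h)=1$. Markov's inequality then yields
\[
\|F\|_h^2\lesssim\varepsilon^2+\varepsilon^{-A-2}\|F\|_{L^2(P_X)}^2\lesssim\varepsilon^2.\qedhere
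\]
\end{proof}

\section{Supportive Results}\label{app:support}

A semialgebraic set has \emph{bounded complexity} if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree in boundedly many variables. The coefficients are unrestricted. The complexity of a map is that of its graph. We use the following published facts.
\begin{itemize}
\item A set defined from sets of bounded complexity by a first-order formula of bounded length has bounded complexity. Such a set has boundedly many connected components, its topological boundary has measure zero, and every coordinate projection of it has a section of bounded complexity \cite{vdD}.
\item (Yomdin--Gromov lemma; see \cite{PW}.) Fix $m$. A semialgebraic subset of a bounded cube, of dimension $p$ and bounded complexity, is the union of boundedly many images of maps defined on $(0,1)^p$ whose derivatives of orders $1,\dots,m$ are continuous and bounded by one.
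\end{itemize}
The next two lemmas are consequences of a familiar type; compare \cite{YC}. Their constants depend only on the dimensions, the complexity, and the order of differentiation.

\begin{lemma}\label{lem:smoothball}
Let $g:[0,1]^p\to[-1,1]^q$ be semialgebraic of bounded complexity, and fix $m\ge1$. On some ball of radius $c$ in $[0,1]^p$, the map $g$ is $m$ times continuously differentiable, with derivatives bounded by $C$.
\end{lemma}

\begin{proof}
Parametrize the graph of $g$ by boundedly many maps $(\phi_i,g\circ\phi_i)$ with bounded derivatives up to order $m+1$. The images of the $\phi_i$ cover $[0,1]^p$, so $\int|\det D\phi_i|\gtrsim1$ for some $i$. The determinant is bounded. It is therefore $\gtrsim1$ in absolute value at some point whose distance from the boundary of $(0,1)^p$ is $\gtrsim1$. The inverse function theorem gives a local inverse, on a ball of radius $\gtrsim1$, with bounded derivatives up to order $m$. On that ball, $g=(g\circ\phi_i)\circ\phi_i^{-1}$.
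\end{proof}

\begin{lemma}\label{lem:count}
Let $E\subset[0,1]^d$ be semialgebraic of bounded complexity. Suppose that no projection of $E$ onto $p$ coordinates contains an axis-parallel cube of side $\rho$. Then $E$ can be covered by $O(1+\rho^{-(p-1)})$ balls of radius $\rho$.
\end{lemma}

\begin{proof}
Write $N_\rho$ for the covering number. We first show that if $E'\subset[0,1]^i$ has bounded complexity and contains no cube of side $\rho$, then
\begin{equation}\label{proj}
N_\rho(E')\lesssim\sum_{J\subsetneq\{1,\dots,i\}}N_\rho(\pi_JE'),
\end{equation}
where the term $J=\emptyset$ is one. Every point of $E'$ is within $\rho\sqrt i$ of $Z=\partial E'$. Choose a grid of mesh $\rho$ with no vertex on $Z$. It suffices to count the closed grid cubes that meet $Z$.

For each such cube, take a face of smallest dimension that meets $Z$, allowing the cube itself. This face has positive dimension, and $Z$ misses its relative boundary. It therefore contains a whole connected component of the intersection of $Z$ with its affine span.

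That span is obtained by fixing the coordinates in a proper subset $J$ at grid values. Only $O(N_\rho(\pi_JE'))$ such spans meet $Z$. Each intersection has boundedly many components, and each component is counted by at most $2^i$ cubes. This proves \eqref{proj}.

No projection of $E$ onto $p$ or more coordinates contains a cube of side $\rho$. We may thus apply \eqref{proj} repeatedly until only projections onto at most $p-1$ coordinates remain. Each of them has covering number $O(1+\rho^{-(p-1)})$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
All constants in this proof depend only on $\beta$. Let $\alpha=\beta\wedge2$, so that $u\mapsto|\sin(\pi u)|^\alpha$ has finite $C^\beta$-norm. Fix a smooth $\psi:\R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. For a small $c_0>0$, define $\delta$ by $c_0\delta^\beta=4\varepsilon$. For small $\varepsilon$, we have $\delta\le1$. Put
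\[
z_i(x)=c_0h^\beta|\sin(\pi x_i/h)|^\alpha,\qquad
f_1(x)=c_0\delta^\beta\,\psi\Bigl(\delta^{-1}\sum_{i=1}^dz_i(x)\Bigr).
\]
These are $d+1$ univariate components with $C^\beta$-norm at most one. Thus $f_1$ and $f_0=0$ belong to $\mG$.

On the grid $h\mathbb Z^d$, the function $f_1$ equals $4\varepsilon$. If $P'$ is the law of $X$ rounded down to this grid, then $\|f_1\|_{L^2(P')}=4\varepsilon$. On the other hand, $f_1(x)\ne0$ forces $z_i(x)\le\delta$ for every $i$. Since $|\sin(\pi u)|\ge2\dist(u,\mathbb Z)$, this confines each $x_i\in[0,1]$ to a set of length at most
\[
3\bigl(\delta/(c_0h^\beta)\bigr)^{1/\alpha}\le\bigl(C\varepsilon^{1/\beta^2}/h\bigr)^\theta .
\]
The Kullback--Leibler divergence between the two laws of the sample is therefore at most
\[
\frac{8\,p_{\max}\,n\,\varepsilon^2}{\sigma^2}\bigl(C\varepsilon^{1/\beta^2}/h\bigr)^{\theta d}.
\]
If $n$ is below the claimed bound with $c\le1/C$, this divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator $\bar f$ satisfies
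$\|\bar f-f_0\|_{L^2(P')}^2+\|\bar f-f_1\|_{L^2(P')}^2\ge8\varepsilon^2$.
Integrating against the minimum of the two sample densities gives
\[
\Ep_{f_0}\|\bar f-f_0\|_{L^2(P')}^2+\Ep_{f_1}\|\bar f-f_1\|_{L^2(P')}^2\ge6\varepsilon^2 .
\]
One of the two risks is at least $3\varepsilon^2$. Since $\|\cdot\|_h\ge\|\cdot\|_{L^2(P')}$, the proposition follows.
\end{proof}

\begin{thebibliography}{DLLX26}

\bibitem[BK19]{BK} B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.} 47, 2019.

\bibitem[Ber87]{Be} V. Bergelson. Weakly mixing PET. \emph{Ergodic Theory Dynam. Systems} 7, 1987.

\bibitem[DS84]{DS} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5, 1984.

\bibitem[DLLX26]{DLLX} Y. Ding, R. Li, J. Liu and L. Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599, 2026.

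\bibitem[DMM18]{DMM} D. Diochnos, S. Mahloujifar and M. Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. \emph{NeurIPS}, 2018.

\bibitem[vdD98]{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Gil18]{Gi} J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.

\bibitem[GKKW19]{GKKW} P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. On the hardness of robust classification. \emph{NeurIPS}, 2019.

\bibitem[Ima23]{Im} M. Imaizumi. Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042, 2023.

\bibitem[JLT09]{JLT} A. B. Juditsky, O. V. Lepski and A. B. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404, 2009.

\bibitem[KL21]{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.

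\bibitem[Lei98]{Le} A. Leibman. Multiple recurrence theorem for measure preserving actions of a nilpotent group. \emph{Geom. Funct. Anal.} 8, 1998.

\bibitem[MDM19]{MDM} S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. \emph{AAAI}, 2019.

\bibitem[Pen26]{Pe} J. Peng. On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116, 2026.

\bibitem[PY25]{PY} J. Peng and Y. Yang. Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267, 2025.

\bibitem[PW06]{PW} J. Pila and A. J. Wilkie. The rational points of a definable set. \emph{Duke Math. J.} 133, 2006.

\bibitem[SH20]{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.

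\bibitem[Yat85]{Ya} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

\bibitem[YC04]{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
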